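\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dom}[1]{\underline{#1}}
\newcommand{\X}{\mathcal X}
\newcommand{\domX}{\dom{\X}}
\newcommand{\Sa}{\mathcal S}
\newcommand{\pS}{p_{\mathcal S}}
\newcommand{\LPT}{\mathrm{LPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{\breve\varphi}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rloss}{rloss}
\DeclareMathOperator{\Var}{Var}

\title{The sample complexity of unsupervised learning\\
of lexicographic preferences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking of a combinatorial set of alternatives can be learnt from past choices
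alone, by selecting the model in which these choices have the smallest mean rank.
For lexicographic preference trees (LP-trees), \citet{FGMN22} bound the sample
complexity of this method by a quantity that is logarithmic in the number of
attributes. We give a short proof of their bound, which counts the possible first
$j$ levels of a tree and applies Hoeffding's inequality. The proof gives a smaller
bound, and avoids a step of the original argument that is incomplete for trees with
several leaves. A variant shows that the number of leaves can be dropped from the
bound altogether.
\end{abstract}

\section{Introduction}

A configurator can guide its users through a large catalogue only if it has some
idea of what they like. Often its only evidence is a record of the items that
earlier users selected. \citet{FGM18} turn such a record into a preference model
by looking for an order in which the recorded items have a small mean rank. Their
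models are lexicographic preference trees, or LP-trees. These compare two
alternatives by inspecting attributes in order of importance, where both the
importance and the preferred values may depend on what has been inspected so far.
\citet{Booth10} had studied the learning of such trees from pairwise comparisons.
More recently, \citet{GM24} have used sales histories to learn CP-nets.

The main result of \citet[Proposition~10]{FGMN22} says how long the record needs
to be. Suppose that there are $n$ attributes with at most $d$ values each, and
that the trees have at most $l$ leaves and at most $k$ attributes per node. Then
\begin{equation}\label{eq:original}
O\Big(\frac{l^2d^{4k}}{\eps^2}\Big(\ln\frac1\delta+k\big(\ln d+\ln(n+1)\big)\Big)\Big)
\end{equation}
examples suffice for a ranking loss of at most $\eps$ with probability at least
$1-\delta$. Their proof, the only earlier one that we know of, first expresses the
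expected rank in terms of conditional expectations of local ranks. It then reduces
the error at each node to errors on marginal probabilities, sums over nodes and
branches, and estimates the marginals.

This paper proves \eqref{eq:original} with no formula for the expected rank, no
conditioning and no marginals. Two facts about LP-trees are enough: the $j$th
level contributes at most $2^{1-j}$ to the normalised rank, and this contribution
is determined by at most $lj$ nodes. We can therefore apply Hoeffding's inequality
directly to the contribution of a whole level.

The ingredients are classical. Splitting the rank according to the node that
decides each comparison comes from \citet{LMX18}. The geometric decay along a
branch, Hoeffding's inequality and the usual comparison of the empirical minimiser
with the target are all used by \citet{FGMN22}. A union bound over short
descriptions is the Occam argument of \citet{BEHW87}, and taking one at every scale
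is an elementary case of chaining \citep{Dudley67}. Related decompositions of the
estimation error are known for decision trees \citep{MM00,SN06}. Our contribution
is to apply these ideas to the levels of an LP-tree.

Section~\ref{sec:background} fixes the definitions. The proof of
\eqref{eq:original} is in Sections~\ref{sec:rank} and~\ref{sec:bounded}.
Section~\ref{sec:any}, which that proof does not use, removes the dependence
on~$l$.

\section{Background and notations}\label{sec:background}

\subsection{Combinatorial domain and preference relation}

Let $\X$ be a set of $n$ attributes, where each $X\in\X$ has a domain $\dom X$
with $2\le|\dom X|\le d$. For $V\subseteq\X$, the set of instantiations of $V$ is
$\dom V=\prod_{X\in V}\dom X$. An \emph{alternative} is an element $o$ of $\domX$,
and $o[V]$ is its restriction to $V$. A \emph{preference relation} is a strict
linear order $\succ$ on $\domX$, and $\rank(\succ,o)=1+|\{o' : o'\succ o\}|$.

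\subsection{Learning model}

A class $\mathcal C$ of preference relations contains an unknown target
$\breve\succ$. The learner sees a sample $\Sa$ of $m$ independent draws from a
distribution $p$ on $\domX$, with empirical distribution $\pS$. It returns any
${\succ^*}\in\mathcal C$ that minimises $E_{\pS}[\rank(\succ^*,\cdot)]$, and incurs
the \emph{ranking loss}
\[
\rloss_p(\succ^*,\breve\succ)
=\frac{E_p[\rank(\succ^*,\cdot)]-E_p[\rank(\breve\succ,\cdot)]}{|\domX|}.
\]
For $0<\delta,\eps<1$, the \emph{sample complexity} $S(\mathcal C,n,\delta,\eps)$
is the least threshold on $m$ beyond which this loss is at most $\eps$ with
probability at least $1-\delta$, whatever the target and $p$. The model assumes
that $p$ is non-increasing in the target rank, but our proofs hold for every $p$.

For $g:\domX\to\mathbb R$, write $\Delta(g)=E_p[g]-E_{\pS}[g]$. The only result
that we use without proof is the inequality of \citet{Hoeffding63}: for a fixed
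$g$ with values in $[0,b]$, and $a>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\Delta(g)|\ge a\big)\le 2\exp(-2ma^2/b^2).
\end{equation}

\subsection{Lexicographic preference trees}

\begin{definition}
An \emph{LP-tree} $\varphi$ is a rooted tree in which each node $N$ carries a
non-empty set $\Var(N)\subseteq\X$ and a linear order $>_N$ on $\dom{\Var(N)}$.
Along each branch, the sets $\Var(N)$ partition $\X$. A node $N$ that is not a
leaf has either a single child, or one child for each element of $\dom{\Var(N)}$.

An alternative $o$ selects a branch, by moving from each node $N$ to its single
child or to the child for $o[\Var(N)]$. A pair of distinct alternatives $o,o'$ is
\emph{decided} at the first node $N$ of this branch where
$o[\Var(N)]\ne o'[\Var(N)]$; this node is also on the branch of $o'$. We set
$o'\succ_\varphi o$ if $o'[\Var(N)]>_N o[\Var(N)]$.
\end{definition}

We write $\varphi$ for $\succ_\varphi$ in ranks and losses, and call the target
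and the learnt tree $\target$ and $\varphi^*$. The class $\LPT^k_l$ consists of the
LP-trees with at most $l$ leaves and with $|\Var(N)|\le k$ at every node. The root
is at \emph{level}~$1$, its children are at level~$2$, and so on.

\section{Decomposing the rank by levels}\label{sec:rank}

Let $g_j^\varphi(o)$ be the fraction of all alternatives that beat $o$ at
level~$j$:
\[
g_j^\varphi(o)=\frac1{|\domX|}\,
\big|\{o' : o'\succ_\varphi o \text{ and } \{o,o'\}\text{ is decided at level } j\}\big|.
\]
Each pair is decided at exactly one level, so
\begin{equation}\label{eq:levels}
\frac{\rank(\varphi,o)-1}{|\domX|}=\sum_{j\ge1}g_j^\varphi(o).
\end{equation}

\begin{example}
Order $\{0,1\}^n$ in the usual lexicographic way, with $0$ preferred to $1$. The
$j$th term of \eqref{eq:levels} is then $2^{-j}$ times the $j$th bit of $o$, so
\eqref{eq:levels} is a binary expansion.
\end{example}

The \emph{type} of a node $N$ consists of $\Var(N)$, the order $>_N$, and whether
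$N$ has zero, one or several children. There are at most $n^k$ non-empty sets of at
most $k$ attributes, so the number of types is at most
\[
K=3\,n^k\,(d^k)!\,.
\]

\begin{proposition}\label{prop:levels}
For every $j\ge1$, the set $G_j=\{g_j^\varphi:\varphi\in\LPT^k_l\}$ contains at
most $K^{lj}$ functions, and they take their values in $[0,2^{1-j}]$.
\end{proposition}

\begin{proof}
An alternative that beats $o$ at level $j$ agrees with $o$ on the attributes of
the first $j-1$ nodes of the branch of $o$. This fixes at least $j-1$ attributes,
which leaves at most a fraction $2^{1-j}$ of $\domX$.

The function $g_j^\varphi$ depends only on the first $j$ levels of $\varphi$. Each
level has at most $l$ nodes, because they lead to distinct leaves. List the types
of these nodes level by level, with siblings in the order given by their parent.
The types on one level tell us how the next is attached, so the list determines the
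first $j$ levels, even if it is padded arbitrarily to length $lj$. There are at
most $K^{lj}$ such lists.
\end{proof}

\section{Lexicographic preference trees with at most $l$ leaves}\label{sec:bounded}

\begin{proposition}\label{prop:main}
$\displaystyle S(\LPT^k_l,n,\delta,\eps)\le
\frac{32}{\eps^2}\Big(l\ln K+\ln\frac3\delta\Big)$.
\end{proposition}

\begin{proof}
Let $m$ be at least the right-hand side, so that
$e^{-m\eps^2/32}\le\delta/(3K^l)$. Allow level $j$ the error
$a_j=\eps j2^{-j}/4$; these errors sum to $\eps/2$. By
Proposition~\ref{prop:levels} and \eqref{eq:hoeffding}, the probability that
$|\Delta(g)|\ge a_j$ for some $j$ and some $g\in G_j$ is at most
\[
\sum_{j\ge1}2K^{lj}e^{-m\eps^2j^2/32}
\le2\sum_{j\ge1}(\delta/3)^j\le\delta .
\]
Suppose that this event does not occur. By \eqref{eq:levels} and the choice of
$\varphi^*$, we have $\sum_jE_{\pS}[g_j^{\varphi^*}-g_j^{\target}]\le0$. Hence
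\begin{equation}\label{eq:erm}
\rloss_p(\varphi^*,\target)
=\sum_jE_p\big[g_j^{\varphi^*}-g_j^{\target}\big]
\le\sum_j\big(\Delta(g_j^{\varphi^*})-\Delta(g_j^{\target})\big)
\le2\sum_ja_j=\eps ,
\end{equation}
as required.
\end{proof}

\begin{corollary}\label{cor:main}
The bound \eqref{eq:original} holds. More precisely,
\[
S(\LPT^k_l,n,\delta,\eps)\le
\frac{32}{\eps^2}\Big(\ln\frac1\delta+2\,l\,d^k\,k\big(\ln d+\ln(n+1)\big)\Big).
\]
\end{corollary}

\begin{proof}
Let $L=k(\ln d+\ln(n+1))$, so that $\ln3\le L$. Since $3n^k\le(n+1)^{2k}$,
$(d^k)!\le d^{kd^k}$ and $d^k\ge2$, we also have $\ln K\le d^kL$. Substitute both
inequalities in Proposition~\ref{prop:main}.
\end{proof}

\paragraph{Comparison with the original proof.}
At a node $N$, the argument of \citet{FGMN22} needs the probability of reaching
$N$ with a given value of $\Var(N)$. This event also involves the attributes of the
branching nodes above $N$, whereas their union bound counts only instantiations of
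at most $k$ attributes. That covers $l=1$, but $l>1$ needs a further argument.

For instance, take two binary attributes, $k=1$ and $l=2$. Let the target be
$00\succ01\succ10\succ11$, with $p=(10,6,3,1)/20$ in this order, and let
$\pS=(12,4,1,3)/20$. All single-attribute marginals are estimated exactly. Yet the
learnt order is $00\succ01\succ11\succ10$, and its loss is $1/40$. The issue does
not arise in our proof, because the lists in Proposition~\ref{prop:levels} include
the branching nodes.

\section{Lexicographic preference trees with any number of leaves}\label{sec:any}

The parameter $l$ served only to count the nodes near the root. It is no longer
needed if we group nodes by the fraction of alternatives that reach them, instead
of by level.

\begin{proposition}\label{prop:any}
For every class $\mathcal C$ of LP-trees with at most $k$ attributes per node,
\[
S(\mathcal C,n,\delta,\eps)\le\frac{32}{\eps^2}\Big(2\ln K+\ln\frac3\delta\Big)
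=O\Big(\frac1{\eps^2}\Big(\ln\frac1\delta+k\ln n+kd^k\ln d\Big)\Big).
\]
\end{proposition}

\begin{proof}
By copying subtrees, which does not change the order, we may assume that every
non-leaf node $N$ has one child for each element of $\dom{\Var(N)}$. Define the
\emph{weight} of a node as the fraction of alternatives whose branch contains it.
Siblings have equal weights. Let $h_j^\varphi(o)$ be the fraction of all
alternatives that beat $o$ at a node with weight in $(4^{-j},4^{1-j}]$. Then
\eqref{eq:levels} holds with $h$ in place of $g$. Every alternative counted in
$h_j^\varphi(o)$ reaches the first node of weight at most $4^{1-j}$ on the branch
of $o$, so $0\le h_j^\varphi\le4^{1-j}$.

The function $h_j^\varphi$ depends only on the nodes of weight greater than
$4^{-j}$, which form a subtree $T$ containing the root. The leaves of $T$ are
reached by disjoint sets of alternatives, so there are fewer than $4^j$ of them.
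Every other node of $T$ has at least two children in $T$, since siblings have equal
weights. Thus $T$ has fewer than $2\cdot4^j$ nodes. Their types, listed level by
level, determine the weights and hence $T$ itself. So there are at most
$K^{2\cdot4^j}$ functions $h_j^\varphi$.

Now let $e^{-m\eps^2/32}\le\delta/(3K^2)$ and $a_j=\eps2^{-j-1}$, so that again
$\sum_ja_j=\eps/2$. By \eqref{eq:hoeffding}, the probability that
$|\Delta(h_j^\varphi)|\ge a_j$ for some $j$ and some $\varphi$ is at most
\[
\sum_{j\ge1}2K^{2\cdot4^j}e^{-m\eps^24^j/32}
\le2\sum_{j\ge1}(\delta/3)^{4^j}\le\delta .
\]
Outside this event, \eqref{eq:erm} holds with $h$ in place of $g$.
\end{proof}

\section{Conclusion}

LP-trees can be learnt from few examples because the contribution of a level to the
rank shrinks geometrically, while its description grows only linearly. This gives
the bound of \citet{FGMN22} with $ld^k$ in place of $l^2d^{4k}$. Grouping nodes by
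weight shows further that the learner need not limit the number of leaves to
control the ranking loss. These arguments concern the number of examples only. They
do not address the time needed to find a tree of minimum empirical mean rank, a
problem that \citet{FGMN22} conjecture to be NP-hard in general.

\end{document}
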